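# A short proof of the matroid property of non-anticipativity constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multistage stochastic program with finitely many scenarios, where decisions determine when uncertain parameters are observed, non-anticipativity is imposed by conditional constraints on pairs of scenarios. Most pairs can often be omitted. Boland, Dumitrescu, Froyland and Kalinowski described the sets of pairs that must be retained, called generators, and proved that their complements form a matroid. We give a short proof of this theorem, valid for every finite scenario set and every choice of differentiator sets. A generator is a set that meets every member of a certain family of cuts, and the matroid axiom follows from one symmetric difference of two cuts. The same cuts show that generators imply all non-anticipativity constraints. They also give the converse for the generic model without side constraints, provided that it has a decision variable after the first stage.

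**Keywords** Multistage stochastic programming · Endogenous uncertainty · Non-anticipativity · Matroids

## 1 Introduction

A policy for a multistage stochastic program must take the same decision in two scenarios for as long as it cannot tell them apart. When the timing of observations depends on the decisions, this requirement cannot be built into a fixed scenario tree. It is expressed instead by conditional non-anticipativity constraints (NACs), with one group of constraints for each pair of scenarios. Since the number of pairs is quadratic in the number of scenarios, it is important to know which pairs are redundant.

Early reductions, such as those of Goel and Grossmann [5], Colvin and Maravelias [4] and Gupta and Grossmann [6], relied on a product structure of the scenario set or on features of the application. Boland et al. [2] treated arbitrary finite scenario sets. They introduced generators, defined by the existence of certain paths, to characterize the sufficient sets of pairs. Their main theorem states that the complements of generators form a matroid, so that a greedy algorithm finds a generator of minimum cardinality. Its proof follows three paths through a case analysis, and in the last case cuts two of them open and joins the pieces.

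Algorithmic approaches have also been developed. As described in [3], Hooshmand and MirHassani [7] find a minimum set of NACs both by integer programming and by a graph algorithm, and Apap and Grossmann [1] extend the graph approach to include exogenous uncertainty. Christian et al. [3] allow uncertainty to be resolved gradually. They express sufficiency as connectivity of groups of indistinguishable scenarios, and build spanning trees level by level.

Our contribution is a proof of the matroid theorem of [2] that needs no rerouting of paths and no case analysis. It consists of Lemma 1, which translates the definition of a generator into cuts, and the one-paragraph proof of Theorem 3. It uses no result of [2], and applies to any finite graph whose edges are labelled by sets. We also recover the other two theorems of [2]. The first of these needs a small correction in its abstract form (Remark 1), so we prove it directly for the stochastic programming model.

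Several ingredients are borrowed. The set of reachable vertices in Lemma 1, and the violating assignment in Theorem 1, are adapted from the proof of [2, Theorem 1]. Taking the symmetric difference of two cuts is the classical way to eliminate a common edge, familiar from the theory of binary matroids [8,10]. The observation that we add is that two cuts through a common edge can always be shrunk to cuts of the *same* subgraph, where the classical argument applies.

## 2 The model

Let $\mathcal S$ be a finite set of scenarios, $\mathcal I$ a finite set of sources of uncertainty, and $[T]=\{1,\dots,T\}$ the set of stages. Let $E$ be a set of unordered pairs of distinct scenarios, regarded as the edges of a graph on $\mathcal S$. In the application $E$ consists of all pairs, but we do not assume this. Each edge $e$ has a *differentiator set* $\mathcal D(e)\subseteq\mathcal I$, consisting of the sources whose observation distinguishes its two ends. The map $\mathcal D$ is arbitrary. We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$, and write $\triangle$ for symmetric difference.

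Following [2], the binary variable $\beta^s_{i,t}$ records whether source $i$ has been observed by stage $t$ in scenario $s$. The real vector $\phi^s_t$ holds the decisions at that stage. Nothing is known initially, and nothing is forgotten:

$$
\beta^s_1=0,\qquad \beta^s_t\le\beta^s_{t+1}\qquad (s\in\mathcal S,\ t<T). \tag{1}
$$

Put $z^s_t=(\phi^s_t,\beta^s_{t+1})$ for $t<T$, and $z^s_T=\phi^s_T$. The NACs of the edge $e=\{r,s\}$ are

$$
\beta^\sigma_{i,t}=0\ \text{ for all } i\in\mathcal D(e)\quad\Longrightarrow\quad z^r_t=z^s_t\qquad(t\in[T],\ \sigma\in e). \tag{2}
$$

Some formulations test the premise at only one end of the edge. The following fact from [2], proved in the appendix, shows that this makes no difference.

**Proposition 1** *Under (1), the constraints (2) for one end $\sigma$ of an edge imply those for its other end.*

**Definition 1** A set $X\subseteq E$ is *sufficient* if every $(\beta,\phi)$ that satisfies (1) and the NACs of the edges in $X$ satisfies the NACs of all edges in $E$.

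Constraints specific to an application play no part in this definition.

## 3 Cuts and sufficient sets of non-anticipativity constraints

### 3.1 Generators are the sets that meet every cut

**Definition 2** ([2]) A *differentiator set containment path*, or *dsc-path*, for an edge $e$ is a path between the ends of $e$ in which every edge $f$ has $\mathcal D(f)\subseteq\mathcal D(e)$. A set $X\subseteq E$ is a *generator* if it contains a dsc-path for every $e\in E$.

**Definition 3** For $A\subseteq\mathcal I$ and $U\subseteq\mathcal S$, let

$$
\delta_A(U)=\{e\in E:\ \mathcal D(e)\subseteq A \text{ and exactly one end of } e \text{ lies in } U\}.
$$

A *cut* is a nonempty set of this form.

Thus $\delta_A(U)$ is the ordinary edge boundary of $U$ in the subgraph of edges with differentiator sets inside $A$. Two properties follow directly from the definition:

$$
e\in\delta_A(U)\quad\Longrightarrow\quad e\in\delta_{\mathcal D(e)}(U)\subseteq\delta_A(U), \tag{3}
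$$

$$
\delta_A(U)\,\triangle\,\delta_A(W)=\delta_A(U\triangle W). \tag{4}
$$

The second holds because $|e\cap(U\triangle W)|$ and $|e\cap U|+|e\cap W|$ have the same parity.

**Lemma 1** *A set $X\subseteq E$ is a generator if and only if it meets every cut.*

*Proof* If $e\in\delta_A(U)$, then a dsc-path for $e$ runs from $U$ to its complement and has all its differentiator sets inside $A$. It therefore contains an edge of $\delta_A(U)$, so a generator meets every cut.

Conversely, suppose that $X$ contains no dsc-path for $e=\{r,s\}$. Let $U$ be the set of vertices reachable from $r$ along edges $f\in X$ with $\mathcal D(f)\subseteq\mathcal D(e)$. Then $\delta_{\mathcal D(e)}(U)$ contains $e$ and is disjoint from $X$. □

For example, take the scenarios $00,01,10,22$, with each pair differentiated by the coordinates in which it differs. The inclusion-minimal cuts are $\delta_{\{1\}}(\{00\})$, which consists of the edge $\{00,10\}$; $\delta_{\{2\}}(\{00\})$, which consists of the edge $\{00,01\}$; and $\delta_{\{1,2\}}(\{22\})$, which consists of the three edges at $22$. A minimal generator takes one edge from each.

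### 3.2 Generators and non-anticipativity

**Theorem 1** *Every generator is sufficient. If some stage $t^*\ge2$ has a decision variable, then every sufficient set is a generator.*

*Proof* Let $X$ be a generator, and let $(\beta,\phi)$ satisfy (1) and the NACs of $X$. Suppose that the premise of (2) holds for $e=\{r,s\}$ at stage $t$ with $\sigma=r$. Put

$$
A=\mathcal D(e),\qquad U=\{u\in\mathcal S:\ z^u_\tau=z^r_\tau\text{ for all }\tau\le t\}.
$$

Each $u\in U$ has $\beta^u_t=\beta^r_t$, by (1) if $t=1$, and because $\beta^u_t$ is part of $z^u_{t-1}$ otherwise. By (1), $\beta^u_{i,\tau}=0$ for all $i\in A$ and $\tau\le t$. Hence, if an edge $f\in X$ with $\mathcal D(f)\subseteq A$ has one end in $U$, its NACs at stages $1,\dots,t$ put the other end in $U$. So $X$ misses $\delta_A(U)$, which must then be empty by Lemma 1. Since $r\in U$, we obtain $s\in U$, and thus $z^r_t=z^s_t$.

If $X$ is not a generator, it misses some cut $\delta_A(U)$. In every scenario $s$, set $\beta^s_{i,t}=1$ exactly when $i\notin A$ and $t\ge2$. Set one decision variable of stage $t^*$ to $1$ in the scenarios of $U$ and to $0$ in the others, and set all remaining decision variables to $0$. Then (1) holds, and the edges with a violated NAC are exactly those of $\delta_A(U)$. So $X$ is not sufficient. □

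Some condition is needed for the converse: if $T=1$, all NACs are unconditional and ordinary connectivity is enough.

*Remark 1* In [2, Theorem 1] this equivalence is stated for arbitrary functions $f:\mathcal S\to\{0,1\}^{\mathcal I}$ and $g:\mathcal S\to\mathbb R$. There the constraint of an edge $e=\{v,w\}$ says that $g(v)=g(w)$ whenever $f(v)$ vanishes on $\mathcal D(e)$. Read literally, that version fails. On a triangle $abc$ with all differentiator sets equal to $\mathcal I=\{1\}$, let $f$ take the values $0,1,1$ and $g$ the values $0,0,1$ at $a,b,c$. The constraints hold on the generator $\{ab,bc\}$, but not on $ac$.

The statement becomes correct if the constraint, imposed at both ends, also concludes that $f(v)=f(w)$, as happens in the model. The proof above then applies. For sufficiency, let $U$ be the set on which $(f,g)$ takes the value $(f(v),g(v))$. For necessity, let $f$ be constantly the indicator vector of $\mathcal I\setminus A$, and let $g$ be the indicator function of $U$. The matroid theorem is unaffected.

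## 4 Cross product scenario sets

In this section only, $\mathcal S=\prod_{i\in\mathcal I}\Theta_i$, the set $E$ consists of all pairs, and $\mathcal D(\{r,s\})=\{i:r_i\ne s_i\}$. A *line* is a set of scenarios obtained by fixing all coordinates but one. The following is [2, Theorem 2], where the sets in question are called tree conglomerates.

**Theorem 2** *For a cross product scenario set, the minimal generators are exactly the unions of one spanning tree on each line.*

*Proof* A dsc-path for a pair in a line cannot leave that line, so every generator contains such a union. Each such union is itself a generator: to get from $r$ to $s$, correct the differing coordinates one at a time, each time moving in the tree of a line. Distinct lines share no edge, so all these unions have the same cardinality, and none properly contains another. □

## 5 The matroid property and optimality of the greedy algorithm

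We return to arbitrary $E$ and $\mathcal D$, and use the same form of the matroid axioms as [2].

**Definition 4** A family $\Phi$ of subsets of $E$ is a *matroid* if it contains the empty set, is closed under taking subsets, and has the following property. Whenever $F_1,F_2\in\Phi$ satisfy $F_1\setminus F_2=\{e\}$ and $F_2\setminus F_1=\{e_1,e_2\}$ with $e_1\neq e_2$, at least one of $F_1+e_1$ and $F_1+e_2$ belongs to $\Phi$.

This is known to be equivalent to the usual definition [9, Chap. 39]. The nontrivial direction is the next proposition, whose standard proof is included in the appendix.

**Proposition 2** *If $\Phi$ is a matroid and $F_1,F_2\in\Phi$ satisfy $|F_1|<|F_2|$, then $F_1+e\in\Phi$ for some $e\in F_2\setminus F_1$.*

We now prove the main theorem of [2].

**Theorem 3** *For every finite graph $(\mathcal S,E)$ and every map $\mathcal D:E\to2^{\mathcal I}$, the family $\Phi=\{E\setminus X: X\text{ is a generator}\}$ is a matroid.*

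*Proof* By Lemma 1, $\Phi$ consists of the sets that contain no cut. It therefore contains $\emptyset$ and is closed under taking subsets. Take $F_1,F_2,e,e_1,e_2$ as in Definition 4, and suppose that $F_1+e_j$ contains a cut $C_j$ for both $j=1,2$. We have $C_j\subseteq F_2+e$, and $F_2$ contains no cut, so $e\in C_j$. By (3) we may shrink $C_j$ so that $C_j=\delta_{\mathcal D(e)}(U_j)$, still containing $e$. Since $F_1$ contains no cut, $e_1\in C_1$, whereas $e_1\notin C_2$. By (4),

$$
C_1\triangle C_2=\delta_{\mathcal D(e)}(U_1\triangle U_2).
$$

This set contains $e_1$ and omits $e$. It is thus a cut contained in $F_2$, a contradiction. □

**Corollary 1** *Every minimal generator has minimum cardinality. One is found by starting from $X=E$, considering the edges once each in any order, and deleting $e$ whenever $X-e$ contains a dsc-path for $e$.*

*Proof* If $X$ and $Y$ are generators with $|X|>|Y|$, then Proposition 2, applied to their complements, gives $e\in X$ such that $X-e$ is a generator. This proves the first claim.

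For the second, let $X$ be a generator. A dsc-path for $e$ meets every cut containing $e$, as in the proof of Lemma 1. Hence $X-e$ is a generator exactly when it contains a dsc-path for $e$. The algorithm therefore maintains a generator. An edge that fails the test would also fail it for any smaller $X$, so the output is minimal. □

The algorithm makes one graph search per edge. Counting an inclusion test between differentiator sets as one operation, this gives the bound $O(|\mathcal S|^4)$ of [2].

*Remark 2* The minimum cardinality can be written down explicitly. For $A\subseteq\mathcal I$, let $c^-(A)$ and $c(A)$ be the numbers of components of the graphs on $\mathcal S$ formed by the edges with $\mathcal D(e)\subsetneq A$ and with $\mathcal D(e)\subseteq A$, respectively. Restricting either graph to a generator $X$ leaves its components unchanged, since each of its edges has a dsc-path in that restriction.

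If $X$ is minimal, every $e\in X$ with $\mathcal D(e)=A$ is a bridge of the second restricted graph, since otherwise $e$ could be deleted. So $X$ has exactly $c^-(A)-c(A)$ such edges, and

$$
|X|=\sum_{A\in\mathcal D(E)}\bigl(c^-(A)-c(A)\bigr).
$$

This count also justifies the algorithm of [2, Remark 3]. That algorithm starts from the empty set, scans the edges by nondecreasing $|\mathcal D(e)|$, and inserts an edge when it has no dsc-path among those already inserted. The output is a generator. Each inserted edge with differentiator set $A$ comes after all edges with differentiator sets properly inside $A$, and merges two components of the second restricted graph built so far. So exactly $c^-(A)-c(A)$ such edges are inserted.

## 6 Conclusions

For a finite scenario set with arbitrary differentiator sets, the generators are the edge sets that meet every cut $\delta_A(U)$. In the generic model, a cut is the set of pairs violated by a policy that leaves the sources in $A$ unobserved and yet acts differently inside and outside $U$. Two cuts through an edge $e$ can both be shrunk to cuts with $A=\mathcal D(e)$, and their symmetric difference then eliminates $e$. This one step gives the matroid property, and with it the optimality of the greedy algorithm.

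## Appendix

The two standard facts stated without proof above are verified here.

*Proof of Proposition 1* Suppose that (2) holds for $e=\{r,s\}$ with $\sigma=s$, and that its premise holds for $\sigma=r$ at stage $t$. By (1), the premise holds for $r$ at every stage $\tau\le t$, and $\beta^r_1=\beta^s_1$. If $\beta^r_\tau=\beta^s_\tau$ for some $\tau<t$, then the premise holds for $s$ at stage $\tau$, which gives $\beta^r_{\tau+1}=\beta^s_{\tau+1}$. By induction $\beta^r_t=\beta^s_t$. So the premise holds for $s$ at stage $t$, and $z^r_t=z^s_t$. □

*Proof of Proposition 2* We use induction on $|F_1\setminus F_2|$. If $F_1\subseteq F_2$, any element of $F_2\setminus F_1$ will do. Otherwise choose $x\in F_1\setminus F_2$. Apply the induction hypothesis first to $F_1-x$ and $F_2$, and then to the enlarged set and $F_2$. This gives distinct $e_1,e_2\in F_2\setminus F_1$ with $F'=F_1-x+e_1+e_2\in\Phi$. Definition 4, applied to $F_1$ and $F'$, completes the proof. □
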